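\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\capa}{\operatorname{cap}}

\title{Colleague pencils for the Chebyshev basis of a piecewise Dini-smooth Jordan domain: only ellipses give a band structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix polynomial that approximates a nonlinear eigenvalue problem on a compact set is usually linearized in the basis in which it is given. For the Newton, Lagrange and classical Chebyshev bases, the block rows of the linearization that encode the basis have two or three nonzero blocks, whatever the degree. Every infinite compact set has its own Chebyshev basis, formed by the monic polynomials of least maximum modulus. We ask when the colleague pencil of this basis has such a band structure, that is, when these polynomials satisfy a recurrence of bounded length. We prove two results: 1) for a Jordan domain with piecewise Dini-smooth boundary, corners and cusps allowed, this happens if and only if the boundary is an ellipse or a circle, and then three terms suffice; 2) for an arbitrary Jordan domain or Jordan arc, a recurrence of bounded length with convergent coefficients forces an ellipse, a circle or a segment. These are uniform-norm counterparts of theorems of Duren and of Khavinson and Stylianopoulos on orthogonal polynomials.
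\end{abstract}

\section{Introduction}

Suppose that we want the eigenvalues of a holomorphic matrix function $T(\lambda)$ that lie in a compact set $\Omega\subset\C$. A standard method \cite{EK} approximates $T(\lambda)$ on $\Omega$ by a matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^k P_i\,\phi_i(\lambda),\qquad P_0,\ldots,P_k\in\C^{p\times p},
\end{equation}
written in a basis $\{\phi_i\}$ suited to $\Omega$, and then computes the eigenvalues of a linearization of $P(\lambda)$.

Ashkar, Bueno, Kassem, Mileeva and P\'erez \cite{ABKMP} give families of block minimal basis linearizations for the Newton, Lagrange and classical Chebyshev bases; for the last of these see also \cite{LP}. Each pencil consists of a body, which holds the coefficients $P_i$, and of \emph{wings}, which depend only on the basis. The wings have two nonzero block diagonals in the Newton and Lagrange cases, and three in the Chebyshev case.

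The Newton and Lagrange bases can be adapted to any $\Omega$ through the nodes, while the classical Chebyshev basis belongs to an interval. A remark in \cite{ABKMP} recalls that every compact set has Chebyshev polynomials of its own, the monic polynomials of least uniform norm, and sets them aside for lack of a formula. They can, however, be computed numerically \cite{HR}, and this raises a structural question:
\begin{center}
\emph{For which sets does the Chebyshev basis have a colleague pencil with a banded wing?}
\end{center}
Equivalently, when do the Chebyshev polynomials $\phi_n$ of $\Omega$ satisfy
\begin{equation}\label{eq:finite}
\lambda\phi_n=\phi_{n+1}+b_{n,0}\,\phi_n+b_{n,1}\,\phi_{n-1}+\cdots+b_{n,\nu}\,\phi_{n-\nu}
\end{equation}
with $\nu$ independent of $n$? The coefficients may depend on $n$ in any way.

Faber \cite{Faber} found the Chebyshev polynomials of an ellipse, and they satisfy \eqref{eq:finite} with $\nu=1$. We know of no earlier work on the converse. For orthogonal polynomials, in contrast, the converse has a long history. Duren \cite{Duren} showed that a three-term recurrence for polynomials orthogonal over an analytic Jordan curve forces an ellipse. Putinar and Stylianopoulos \cite{PS} treated three-term recurrences for Bergman polynomials. Khavinson and Stylianopoulos \cite{KS} allowed any fixed length when the boundary is $C^2$, and Stylianopoulos \cite{Sty} did so for piecewise analytic boundaries without cusps. In another direction, Zhang and Rokhlin \cite{ZR} construct bases with three-term recurrences, and their colleague matrices, on a square; those bases are not defined by a minimax property.

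We prove that, among Jordan domains with piecewise Dini-smooth boundary, \eqref{eq:finite} holds only for ellipses, circles included (Theorem \ref{thm:main}). If the coefficients are assumed to converge, no smoothness is needed, and the only Jordan arcs that occur are segments (Theorem \ref{thm:conv}).

Our first step is the one taken in \cite{KS}: asymptotics at infinity, supplied here by a theorem of Mi\~na-D\'{\i}az, Rubin and Wennman \cite{MRW}, show that the exterior conformal map is a Laurent polynomial. This leaves a large class of domains, including those bounded by hypotrochoids and hypocycloids, whose Faber polynomials do satisfy \eqref{eq:finite}. For Bergman polynomials such domains are excluded by means of orthogonality. The Chebyshev polynomials come with no common inner product, and they can be exponentially close to the Faber polynomials. Most of the paper is devoted to excluding these domains.

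Section \ref{sec:back} collects the background. In Section \ref{sec:pencils} we define the colleague pencils and state the results. Section \ref{sec:map} carries out the first step and estimates the norms of the $\phi_n$. Sections \ref{sec:smooth} and \ref{sec:cusp} treat the remaining boundaries without and with cusps, respectively. One computation is left to the Appendix.

\section{Background and notation}\label{sec:back}

We write $\T$ for the unit circle. A \emph{Jordan domain} is always closed: it is a Jordan curve together with its interior. Circles count as ellipses.

\subsection{Block minimal basis pencils}

A matrix polynomial is a \emph{minimal basis} if it has full row rank at every point of $\C$ and the leading coefficients of its rows are linearly independent. Two minimal bases $K(\lambda)$ and $D(\lambda)$ are \emph{dual} if $K(\lambda)D(\lambda)^T=0$ and their numbers of rows add up to their number of columns. We need only pencils with one wing.

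\begin{theorem}[\cite{DLPV}]\label{thm:bmb}
Let $K(\lambda)$ and $D(\lambda)$ be dual minimal bases whose row degrees are all $1$ and all $k-1$, respectively, and let $M(\lambda)$ be a pencil with as many columns. Then $\left[\begin{smallmatrix}M(\lambda)\\K(\lambda)\end{smallmatrix}\right]$ is a strong linearization of $M(\lambda)D(\lambda)^T$, taken with grade $k$.
\end{theorem}

\subsection{Chebyshev polynomials of a compact set}

Let $\Omega\subset\C$ be compact and infinite. Its $n$th \emph{Chebyshev polynomial} $\phi_n$ is the unique monic polynomial of degree $n$ with least maximum modulus on $\Omega$. We denote that maximum by $t_n$. The zeros of $\phi_n$ lie in the convex hull of $\Omega$ (Fej\'er), and $t_n^{1/n}$ tends to the logarithmic capacity $\capa\Omega$ (Faber, Fekete, Szeg\H{o}); see the survey \cite{Rubin}.

An arc is \emph{Dini-smooth} if it has a parametrization with nonvanishing derivative whose modulus of continuity $\omega$ satisfies $\int_0^1\omega(s)\,ds/s<\infty$. A Jordan curve is \emph{piecewise Dini-smooth} if it is a finite union of such arcs. The arcs may meet at any angles, so cusps are allowed.

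\begin{theorem}[{\cite[Theorem 1]{MRW}}]\label{thm:MRW}
If $\Omega$ is a Jordan domain with piecewise Dini-smooth boundary, then $t_n/(\capa\Omega)^n\to1$.
\end{theorem}

\subsection{The exterior map and the Faber polynomials}

Let $\Omega$ be a Jordan domain or a Jordan arc. All the properties that we study are invariant under affine changes of $\lambda$, so in the proofs we assume $\capa\Omega=1$. There is then a conformal map
\[
\Psi(w)=w+b_0+b_1w^{-1}+b_2w^{-2}+\cdots
\]
of $|w|>1$ onto $\C\setminus\Omega$, and $\Omega$ has diameter at most $4$. The map extends continuously to $\T$, with $\Psi(\T)=\partial\Omega$. For a Jordan domain the extension is injective. For an arc, every point other than the endpoints has two preimages on $\T$. See \cite{Pom}.

The \emph{Faber polynomial} $F_n$ is the monic polynomial with $F_n(\Psi(w))=w^n+O(1/w)$ at infinity. For large $v$,
\begin{equation}\label{eq:genF}
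\frac{\Psi'(v)}{\Psi(v)-\lambda}=\sum_{n\ge0}F_n(\lambda)v^{-n-1}.
\end{equation}
We put
\[
G_n(w):=\frac{\phi_n(\Psi(w))}{w^n}=1+\sum_{l\ge1}c_{n,l}w^{-l},\qquad \epsilon_n:=t_n-1 .
\]
The maximum principle gives $|G_n|\le t_n$ on $|w|\ge1$. Thus $t_n-G_n$ has nonnegative real part and the value $\epsilon_n$ at infinity, and Carath\'eodory's coefficient inequality applies. Together with the definition of $F_n$, this gives
\begin{equation}\label{eq:c}
|c_{n,l}|\le2\epsilon_n\qquad\mbox{and}\qquad \phi_n=F_n+\sum_{l=1}^nc_{n,l}F_{n-l}.
\end{equation}
The functions $n^{-1}\log(t_n/|G_n|)$ are nonnegative and harmonic in a fixed neighborhood of infinity, and tend to zero at infinity. By Harnack's inequality,
\begin{equation}\label{eq:root}
|\phi_n(\Psi(w))|^{1/n}\to|w|\qquad\mbox{for all large }|w|.
\end{equation}

\subsection{Recurrences with convergent coefficients}

We use the following form of Perron's theorem.

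\begin{theorem}[\cite{Pituk}]\label{thm:perron}
Let $x_{n+1}=\sum_{j=0}^{\nu}a_{n,j}x_{n-j}$ for all large $n$, where $a_{n,j}\to a_j$. Then either $x_n=0$ for all large $n$, or $\limsup|x_n|^{1/n}$ is the modulus of a root of $v^{\nu+1}=\sum_{j=0}^\nu a_jv^{\nu-j}$.
\end{theorem}

\section{Colleague pencils for the Chebyshev basis of a compact set}\label{sec:pencils}

The Chebyshev polynomials of $\Omega$ determine unique numbers $b_{n,j}$ such that
\begin{equation}\label{eq:rec}
\lambda\phi_n=\phi_{n+1}+\sum_{j=0}^nb_{n,j}\,\phi_{n-j}\qquad(n\ge0).
\end{equation}
For $k\ge2$ and $P(\lambda)$ as in \eqref{eq:P}, we define the $(k-1)\times k$ \emph{wing}
\[
K(\lambda):=\begin{bmatrix}
1&b_{k-2,0}-\lambda&b_{k-2,1}&\cdots&b_{k-2,k-2}\\
&\ddots&\ddots&&\vdots\\
&&1&b_{1,0}-\lambda&b_{1,1}\\
&&&1&b_{0,0}-\lambda
\end{bmatrix},
\]
the row $D(\lambda):=\begin{bmatrix}\phi_{k-1}&\cdots&\phi_1&\phi_0\end{bmatrix}$, and the body
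\[
M(\lambda):=\begin{bmatrix}P_{k-1}&P_{k-2}&\cdots&P_0\end{bmatrix}
-\begin{bmatrix}b_{k-1,0}-\lambda&b_{k-1,1}&\cdots&b_{k-1,k-1}\end{bmatrix}\otimes P_k .
\]
By \eqref{eq:rec}, $K(\lambda)$ and $D(\lambda)$ are dual minimal bases and $M(\lambda)(D(\lambda)^T\otimes I_p)=P(\lambda)$. Hence, by Theorem \ref{thm:bmb}, the \emph{colleague pencil}
\[
C_P^\Omega(\lambda):=\begin{bmatrix}M(\lambda)\\K(\lambda)\otimes I_p\end{bmatrix}
\]
is a strong linearization of $P(\lambda)$. It is the pencil form of the confederate matrix of \cite{MB}.

\begin{definition}[Finite recurrence]
The set $\Omega$ has a \emph{finite recurrence} if there is an integer $\nu$ such that $b_{n,j}=0$ whenever $j>\nu$. Equivalently, the bandwidth of $K(\lambda)$ is bounded independently of $k$.
\end{definition}

It makes no difference to require this only for large $n$, since $\nu$ can be enlarged.

\begin{example}\label{ex:ellipse}\rm
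The sets with $\Psi(w)=w+b_0+b_1/w$ are the Jordan domains bounded by ellipses ($|b_1|<1$) and the segments ($|b_1|=1$). Here $F_n(\Psi(w))=w^n+(b_1/w)^n$ for $n\ge1$, and $\phi_n=F_n$ \cite{Faber}. To see this, take $2n$ equally spaced points of $\T$ at which $b_1^nw^{-2n}=|b_1|^n$. The mean of $w^{-n}F_m(\Psi(w))$ over these points is $0$ for $m<n$, and it is $1+|b_1|^n=\max_\Omega|F_n|$ for $m=n$. So no monic polynomial of degree $n$ has smaller norm than $F_n$. Consequently
\[
\lambda\phi_n=\phi_{n+1}+b_0\phi_n+b_1\phi_{n-1}\qquad(n\ge2),
\]
and $\nu=1$. Up to an affine change of variable and block diagonal scalings, $C_P^\Omega(\lambda)$ is the Frobenius pencil if $b_1=0$, and the classical colleague pencil otherwise.
\end{example}

Theorem \ref{thm:main} says that there are no other examples among piecewise Dini-smooth Jordan domains.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a Jordan domain with piecewise Dini-smooth boundary or, more generally, a Jordan domain with $t_n/(\capa\Omega)^n\to1$. The following are equivalent:
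\begin{itemize}
\item[\rm(a)] $\Omega$ has a finite recurrence.
\item[\rm(b)] The Chebyshev polynomials of $\Omega$ satisfy a three-term recurrence ($\nu=1$).
\item[\rm(c)] $\partial\Omega$ is an ellipse.
\end{itemize}
\end{theorem}

Theorem \ref{thm:conv} replaces the hypothesis on the boundary with one on the coefficients.

\begin{theorem}\label{thm:conv}
Let $\Omega$ be any Jordan domain or Jordan arc. If $\Omega$ has a finite recurrence and $b_{n,j}$ converges as $n\to\infty$ for each $j$, then $\Omega$ is bounded by an ellipse or is a segment.
\end{theorem}

Both proofs are completed at the end of Section \ref{sec:cusp}.

\section{Finite recurrences and the exterior map}\label{sec:map}

\subsection{Reduction to Laurent polynomials}

If $\Omega$ has a finite recurrence, then \eqref{eq:rec} reads
\begin{equation}\label{eq:recG}
\Psi(w)G_n=wG_{n+1}+\sum_{j=0}^\nu b_{n,j}w^{-j}G_{n-j}\qquad(n\ge\nu).
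\end{equation}

\begin{lemma}\label{lem:laurent}
Let $\Omega$ be a Jordan domain or arc of capacity $1$ with a finite recurrence.
\begin{itemize}
\item[\rm(a)] If every $b_{n,j}$ converges, then $\Psi(w)=w+\sum_{j=0}^\nu b_jw^{-j}$.
\item[\rm(b)] If $\epsilon_n\to0$, then $b_{n,j}-b_j=O(\max_{n-\nu\le m\le n+1}\epsilon_m)$ for $0\le j\le\nu$. In particular, every $b_{n,j}$ converges.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\Psi_0(v)=v+\sum_{j=0}^\nu(\lim_nb_{n,j})v^{-j}$. The characteristic equation of the recurrence for $\phi_n(\lambda)$ is $v^\nu(\Psi_0(v)-\lambda)=0$. For large $\lambda$ it has $\nu$ roots in the unit disk, and the last root is $\Psi_0^{-1}(\lambda)$, the inverse being taken near infinity. Theorem \ref{thm:perron} and \eqref{eq:root} give $|\Psi_0^{-1}(\Psi(w))|=|w|$ for large $|w|$. The analytic function $\Psi_0^{-1}(\Psi(w))/w$ is therefore constant, and its value at infinity is $1$. Hence $\Psi=\Psi_0$.

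(b) Put $b_{-1}=1$. The coefficients of $w^{-j}$ in \eqref{eq:recG} give
\[
b_{n,j}-b_j=\sum_{i=-1}^{j-1}b_i\,c_{n,j-i}-c_{n+1,j+1}-\sum_{i=0}^{j-1}b_{n,i}\,c_{n-i,j-i}.
\]
The claim follows from \eqref{eq:c} by induction on $j$.
\end{proof}

\begin{remark}\label{rem:general}\rm
A similar limit applies to wings in which $\lambda$ occupies several diagonals, as it does in the Lagrange wings of \cite{ABKMP}. Let $\epsilon_n\to0$. Suppose that, for infinitely many $k$, some pencil dual to $D(\lambda)$ has each row supported in $\nu+1$ consecutive columns. A row that meets the first column gives a nontrivial relation $\sum_{j=0}^\nu(\alpha_{k,j}\lambda+\beta_{k,j})\phi_{k-1-j}=0$. Normalize its largest coefficient to have modulus $1$ and pass to a subsequence. Since $G_n\to1$ on $|w|>1$, we get a nontrivial relation $\sum_j(\alpha_j\Psi(w)+\beta_j)w^{-j}=0$. So $\Psi$ is rational, and every exterior angle of $\partial\Omega$ is $\pi$ or $2\pi$. Polygons and half-disks, for instance, have no banded wing of this more general kind either.
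\end{remark}

\subsection{The other preimages of a boundary point}

For the rest of this section, $\Omega$ is a Jordan domain or arc with
\begin{equation}\label{eq:laurent}
\Psi(w)=w+\sum_{j=0}^db_jw^{-j},\qquad d\ge1,\quad b_d\ne0 .
\end{equation}
No recurrence is assumed. For $w\neq0$ we define the nonzero numbers $v_1(w),\ldots,v_d(w)$ by
\begin{equation}\label{eq:factor}
\Psi(v)-\Psi(w)=v^{-d}(v-w)\prod_{i=1}^d(v-v_i(w)),
\end{equation}
and we put
\[
\rho(w):=\max_i|v_i(w)|,\qquad r:=\max_{w\in\T}\rho(w),\qquad Z:=\{w\in\T:\rho(w)=r\}.
\]
The function $\rho$ is continuous. Since $\Psi$ is univalent on $|w|>1$, we have $\rho\le1$ there, and so $0<r\le1$.

\begin{lemma}\label{lem:roots}
Assume \eqref{eq:laurent}. Then:
\begin{itemize}
\item[\rm(a)] $F_n(\Psi(w))=w^n+\sum_{i=1}^dv_i(w)^n$ for $n\ge1$ and $w\ne0$.
\item[\rm(b)] $\Psi(v)\in\Omega$ whenever $r<|v|\le1$.
\item[\rm(c)] If $d\ge2$, then $Z$ is finite.
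\end{itemize}
\end{lemma}
\begin{proof}
(a) Take the logarithmic derivative of \eqref{eq:factor} in $v$ and compare with \eqref{eq:genF}.

(b) By (a), $\sum_iv_i(w)^n$ is a polynomial in $1/w$. It is bounded by $dr^n$ on $\T$, hence on $|w|\ge1$. So the expansion of $\sum_i(v-v_i(w))^{-1}$ at infinity converges for $|v|>r$, and $\rho(w)\le r$ for $|w|\ge1$. Now let $0<|v|\le1$ and $\Psi(v)\notin\Omega$. Then $\Psi(v)=\Psi(w)$ for some $|w|>1$, so $v$ is one of the $v_i(w)$ and $|v|\le r$.

(c) With $x=1/w$, the product in \eqref{eq:factor} equals
\[
R(x,v):=v^d-\sum_{j=1}^d\sum_{s=1}^jb_j\,x^sv^{d-j-1+s}.
\]
This polynomial is monic in $v$. Its other coefficients are divisible by $x$, and the coefficient of $v^0$ is $-b_dx$. By Eisenstein's criterion, $R$ is irreducible. It has degree $d$ in each variable. Let
\[
R^*(x,v):=x^dv^d\,\overline R(1/x,r^2/v),
\]
where the bar conjugates the coefficients. This is a polynomial of degree at most $d$ in each variable, and it has the same zeros as $R$ on the torus $|x|=1$, $|v|=r$.

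If $Z$ is infinite, then $R$ and $R^*$ have infinitely many common zeros. By B\'ezout's theorem $R$ divides $R^*$, and so $R^*$ is a constant multiple of $R$. The term $-b_dx$ of $R$ produces the monomial $x^{d-1}v^d$ in $R^*$. The only monomial of $R$ divisible by $v^d$ is $v^d$ itself. Hence $d=1$.
\end{proof}

\begin{remark}\label{rem:cusp}\rm
Let $\Omega$ be a Jordan domain and $w\in\T$. Since $\Psi$ is injective on $\T$, a root $v_i(w)$ can lie on $\T$ only if it equals $w$, that is, if $\Psi'(w)=0$. Thus $r=1$ exactly when $\Psi'$ vanishes somewhere on $\T$, and then $Z$ is the set of these zeros. They are simple, because $\Psi$ is univalent on $|w|>1$, and their images are the cusps of $\partial\Omega$. At such a point $c$, one $v_i(c)$ equals $c$ and the others lie in the open unit disk.
\end{remark}

\begin{example}\rm
Let $\Psi(w)=w+b/w^2$ with $0<b\le1/2$. Then $R=v^2-bx^2v-bx$, $r=(b+\sqrt{b^2+4b})/2$, and $Z$ consists of the cube roots of unity. The boundary is a hypotrochoid for $b<1/2$, and the deltoid, with $r=1$, for $b=1/2$. The Faber polynomials satisfy $\lambda F_n=F_{n+1}+bF_{n-2}$ for $n\ge3$. For $b<1/2$, the next lemma and \eqref{eq:c} show that $\phi_n-F_n$ is exponentially small on $\Omega$. Nevertheless, by Theorem \ref{thm:main}, the $\phi_n$ satisfy no finite recurrence.
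\end{example}

\subsection{An estimate for the norms}

For an ellipse, Example \ref{ex:ellipse} gives $\epsilon_n=|b_1|^n=r^n$. Lemma \ref{lem:small} shows that $\epsilon_n$ is of smaller order when $d\ge2$, because the excess of $|F_n|$ is then concentrated near finitely many points. The idea of damping Faber polynomials near such points comes from \cite{MRW}.

\begin{lemma}\label{lem:small}
Let $\Omega$ be a Jordan domain satisfying \eqref{eq:laurent} with $d\ge2$. Then $\epsilon_n=o(r^n)$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. Since $Z$ is finite, a combination of Fej\'er kernels gives a trigonometric polynomial $u\ge0$ with mean $\eta$ and with $u>d+\eta$ on $Z$. Let $h(w)=\sum_{l\ge1}h_lw^{-l}$ be the polynomial in $1/w$ with $\re h=\eta-u$ on $\T$. Then $\re h\le\eta$ on $\T$ and $\re h<-d$ on $Z$.

\medskip\noindent Case I: $r<1$. For large $n$, the polynomial $\pi_n=F_n+r^n\sum_lh_lF_{n-l}$ is monic of degree $n$. By Lemma \ref{lem:roots}(a), uniformly on $\T$,
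\[
w^{-n}\pi_n(\Psi(w))=1+r^nh(w)+\sum_i(v_i(w)/w)^n+O(r^{2n}).
\]
The inequality $|1+z|\le1+\re z+|z|^2/2$ now gives
\[
|\pi_n(\Psi(w))|\le1+r^n\big[\re h(w)+d\,(\rho(w)/r)^n\big]+O(r^{2n}).
\]
The bracket is negative on the open set where $\re h<-d$. On the rest of $\T$, which is compact and disjoint from $Z$, it is at most $\eta+o(1)$. Hence $\limsup\epsilon_n/r^n\le\eta$.

\medskip\noindent Case II: $r=1$. Let $g=\sum_{l\ge0}g_lw^{-l}$ be a partial sum of $e^h$, so long that $|g|\le e^{2\eta}$ on $\T$ and $|g|\le1/2$ on $Z$. Since $g_0=1$, the polynomial $\pi_n=\sum_lg_lF_{n-l}$ is monic. For large $n$,
\[
\pi_n(\Psi(w))=g(w)w^n+\sum_ig(v_i(w))\,v_i(w)^n .
\]
Let $w_n\in\T$ maximize its modulus, and consider a subsequence along which $w_n\to c$. Roots that tend to points of the open unit disk contribute $o(1)$. By Remark \ref{rem:cusp}, the upper limit of the maxima is at most $|g(c)|$ if $c\notin Z$, and at most $2|g(c)|\le1$ if $c\in Z$. Hence $\limsup t_n\le e^{2\eta}$.

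In both cases we let $\eta\to0$.
\end{proof}

In the next two sections we show that the following hypothesis is never satisfied:
\begin{itemize}
\item[(H)] $\Omega$ is a Jordan domain that satisfies \eqref{eq:laurent} with $d\ge2$ and has a finite recurrence.
\end{itemize}
Under (H) we take $\nu\ge d$. For $0\le j\le\nu$ we put $\delta_{n,j}:=b_{n,j}-b_j$ if $j\le n$, and $\delta_{n,j}:=0$ otherwise. Lemmas \ref{lem:small} and \ref{lem:laurent}(b) give
\begin{equation}\label{eq:delta}
\epsilon_n=o(r^n)\qquad\mbox{and}\qquad\delta_n:=\max_j|\delta_{n,j}|=o(r^n).
\end{equation}

\section{Boundaries without cusps}\label{sec:smooth}

In this section we assume (H) with $r<1$. At a point of $Z$, the sequence $w^{-n}F_n(\Psi(w))$ contains terms $(v_i/w)^n$ of modulus $r^n$. We show that a finite recurrence passes these terms on to $G_n$, in the sense of Abel means, and that this is incompatible with $\epsilon_n=o(r^n)$.

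Summing the recurrence gives, for large $v$,
\begin{equation}\label{eq:N}
(\Psi(v)-\lambda)\sum_{n\ge0}\frac{\phi_n(\lambda)}{v^{n+1}}
=N(\lambda,v):=1-\sum_{n\ge0}\sum_{j=0}^\nu\delta_{n,j}\frac{\phi_{n-j}(\lambda)}{v^{n+1}},
\end{equation}
where $\phi_m=0$ for $m<0$. By \eqref{eq:delta}, $N(\lambda,\cdot)$ is analytic in $|v|>r$ when $\lambda\in\Omega$. It is analytic in $|v|>r|w|$ when $\lambda=\Psi(w)$ with $|w|>1$.

\begin{lemma}\label{lem:diag}
Assume {\rm(H)} with $r<1$. Then $N(\Psi(v),v)=\Psi'(v)$ for $|v|>r$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:roots}(b), $|\phi_n(\Psi(v))|\le t_n\max(1,|v|)^n$ for $|v|>r$. So the series for $N(\Psi(v),v)$ converges locally uniformly there, and it is enough to prove the identity at points $w$ with $|w|>1$. For $v=w/s$ with $0<s<1$, \eqref{eq:N} becomes
\[
N(\Psi(w),v)=\frac{\Psi(v)-\Psi(w)}{v-w}\,(1-s)\sum_{n\ge0}G_n(w)s^n .
\]
By \eqref{eq:c}, $G_n(w)\to1$. Let $s\uparrow1$.
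\end{proof}

Fix $w_*\in Z$ and put $\lambda_*=\Psi(w_*)$. If $a\ge1$, $|w|\le a$ and $\rho(w)\le ar$, then \eqref{eq:c} and Lemma \ref{lem:roots}(a) give
\begin{equation}\label{eq:near}
|\phi_n(\Psi(w))-w^n|\le d(ar)^n+2(d+1)n\epsilon_na^n=O(n(ar)^n).
\end{equation}
This holds at $w_*$ with $a=1$, and uniformly near $w_*$ with some $a<1/r$.

Lemma \ref{lem:limit} carries the identity of Lemma \ref{lem:diag} to the circle $|v|=r$, with $\lambda$ held fixed.

\begin{lemma}\label{lem:limit}
Assume {\rm(H)} with $r<1$. Let $|v_*|=r$ and $\Psi(v_*)=\lambda_*$. Then $\Psi'(v_*)\ne0$, and $N(\lambda_*,v_*/s)\to\Psi'(v_*)$ as $s\uparrow1$.
\end{lemma}
\begin{proof}
Since $\rho(w_*)<1$, we have $\Psi'(w_*)\ne0$. So there is a nonconstant function $f$, analytic near $0$, with $f(0)=0$ and
\begin{equation}\label{eq:f}
\Psi(w_*e^{f(x)})=\Psi(v_*e^x).
\end{equation}
If $x$ is small and $\re x>0$, the right side lies in $\Omega$ by Lemma \ref{lem:roots}(b), and so $\re f(x)\le0$. The leading term $\alpha x^m$ of $f$ therefore satisfies $\re(\alpha e^{im\theta})\le0$ for all $|\theta|<\pi/2$. This forces $m=1$ and $\alpha<0$. Differentiating \eqref{eq:f} gives $\Psi'(v_*)\neq0$.

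For $s<1$ close to $1$, the equation $x-f(x)=\log(1/s)$ has a solution
\[
x=\frac{1-s}{1-\alpha}+O((1-s)^2),
\]
and $\re x>0$. Put $v'=v_*e^x$ and $w'=w_*e^{f(x)}$. Then $|v'|>r$ and $\Psi(w')=\Psi(v')$. The two pairs $(w',v')$ and $(w_*,v_*/s)$ are within $O(1-s)$ of $(w_*,v_*)$. By the choice of $x$, they have the same quotient $sw_*/v_*$.

For $(w,v)$ near $(w_*,v_*)$ with $|w/v|<1/r$, we split
\[
N(\Psi(w),v)=N_1(w,v)-\sum_{j=0}^\nu\frac{\Delta_j(w/v)}{v\,w^j},\qquad \Delta_j(z):=\sum_{n\ge0}\delta_{n,j}z^n,
\]
where
\[
N_1(w,v):=1-\sum_{n,j}\delta_{n,j}\big(\phi_{n-j}(\Psi(w))-w^{n-j}\big)v^{-n-1}.
\]
By \eqref{eq:delta} and \eqref{eq:near}, $N_1$ is continuous in a full neighborhood of $(w_*,v_*)$. At our two pairs, $\Delta_j(w/v)$ takes the same value, which is $o(1/(1-s))$ by \eqref{eq:delta}, while the factors $1/(vw^j)$ differ by $O(1-s)$. Hence, by Lemma \ref{lem:diag},
\[
N(\lambda_*,v_*/s)=N(\Psi(v'),v')+o(1)=\Psi'(v')+o(1).
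\]
Since $v'\to v_*$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:smooth}
Hypothesis {\rm(H)} cannot hold with $r<1$.
\end{proposition}
\begin{proof}
Let $u_n=(G_n(w_*)-1)/r^n$. By \eqref{eq:near}, $u_n=O(n)$. For $\zeta\in\T$ and $v=rw_*\zeta/s$, \eqref{eq:N} gives
\[
\sum_{n\ge0}u_n\zeta^{-n}s^n=\frac{v\,N(\lambda_*,v)}{\Psi(v)-\lambda_*}-\frac{v}{v-w_*}.
\]
This holds first for small $s$, and then as an identity of meromorphic functions on $|s|<1$. Multiply by $1-s$ and let $s\uparrow1$. If $\Psi(rw_*\zeta)\ne\lambda_*$, the limit is $0$, because $N(\lambda_*,v)=o(1/(1-s))$ by \eqref{eq:delta}. If $v_*=rw_*\zeta$ satisfies $\Psi(v_*)=\lambda_*$, then $(1-s)v=v-v_*$, and the limit is $1$ by Lemma \ref{lem:limit}. Thus
\[
\widehat u(\zeta):=\lim_{s\uparrow1}\,(1-s)\sum_{n\ge0}u_n\zeta^{-n}s^n\in\{0,1\}\qquad(\zeta\in\T).
\]
The value $1$ is attained, because $\rho(w_*)=r$.

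On the other hand, $\re G_n(w_*)\le t_n$, so $x_n:=\epsilon_nr^{-n}-\re u_n\ge0$. Since $\epsilon_nr^{-n}\to0$, the corresponding limits for $x_n$ are
\[
\widehat x(\zeta)=-\tfrac12\big(\widehat u(\zeta)+\widehat u(\overline\zeta)\big).
\]
The nonnegativity of $x_n$ gives $|\widehat x(\zeta)|\le\widehat x(1)=-\widehat u(1)\le0$. Hence $\widehat u$ vanishes identically, a contradiction.
\end{proof}

\section{Boundaries with cusps}\label{sec:cusp}

In this section we assume (H) with $r=1$. Now \eqref{eq:delta} says only that $\epsilon_n\to0$ and $\delta_n\to0$. We show that the recurrence makes this convergence exponentially fast, which a cusp does not allow.

\subsection{Nearly constant modulus on an arc}

Lemma \ref{lem:flat} rests on the principle that the extremal points of a best approximation spread over the whole boundary; compare \cite{BST}. We prove the version that we need.

\begin{lemma}\label{lem:flat}
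Assume {\rm(H)} with $r=1$. There are an open arc $I\subset\T$ with $\overline I\cap Z=\emptyset$ and a number $q_0<1$ such that $\log|G_n|=\log t_n+O(q_0^n)$ uniformly on $\overline I$.
\end{lemma}
\begin{proof}
Take $w_0\in\T\setminus Z$. Let $U$ be a compact neighborhood of $w_0$, invariant under $w\mapsto1/\overline w$, on which $\rho(w)<|w|$. Choose $a>0$ so that $U$ contains the disk $|w-w_0|\le5a$, and let $I=\{w\in\T:|w-w_0|<a\}$.

\medskip\noindent Step 1: growth on $U$. By \eqref{eq:recG}, the vector $(G_n,\ldots,G_{n-\nu})^T$ is advanced by companion matrices $X_n(w)$ that converge uniformly on $U$ to a matrix $X(w)$. The nonzero eigenvalues of $X(w)$ are $1$ and the $v_i(w)/w$, so its spectral radius is $1$. Let $\eta>0$. Cauchy's formula on the circle of radius $e^{\eta/2}$ gives an $L$ with $\|X(w)^L\|\le e^{\eta L}/2$ on $U$. So any product of $L$ consecutive $X_n(w)$ with $n$ large has norm at most $e^{\eta L}$. Therefore $\max_U|G_n|=O(e^{\eta n})$ for every $\eta>0$.

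\medskip\noindent Step 2: extremal points in $I$. Let $E_n=\{\lambda\in\partial\Omega:|\phi_n(\lambda)|=t_n\}$. No monic polynomial $\pi$ of degree $n$ satisfies $|\pi|<t_n$ on $E_n$. Otherwise $(1-s)\phi_n+s\pi$ would have norm less than $t_n$ on $\partial\Omega$, and hence on $\Omega$, for small $s>0$.

The complement of the arc $\Gamma=\Psi(\T\setminus I)$ properly contains that of $\Omega$, so $\capa\Gamma<1$ by the Schwarz lemma. Fix $\gamma$ with $\capa\Gamma<\gamma<1$. Suppose that $E_n\cap\Psi(I)$ consists of $m<n$ points $\lambda_1,\ldots,\lambda_m$. Let $\pi$ be the product of $\prod_i(\lambda-\lambda_i)$ and the Chebyshev polynomial of $\Gamma$ of degree $n-m$. Then $|\pi|\le C\,4^m\gamma^{n-m}$ on $E_n$, with $C$ independent of $m$ and $n$. Hence $C\,4^m\gamma^{n-m}\ge t_n\ge1$. So there is $\kappa>0$ such that $E_n\cap\Psi(I)$ has at least $\kappa n$ points for all large $n$.

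\medskip\noindent Step 3. The function $f_n(w)=t_n^2-G_n(w)\overline{G_n(1/\overline w)}$ is a Laurent polynomial, equal to $t_n^2-|G_n|^2$ on $\T$. By Step 2, it has $m\ge\kappa n$ distinct zeros $w_1,\ldots,w_m$ in $I$. The maximum principle for $f_n(w)/\prod_i(w-w_i)$ on $|w-w_0|\le5a$ gives
\[
\max_{\overline I}|f_n|\le\Big(\frac{2a}{4a}\Big)^m\max_U|f_n|\le2^{-\kappa n}\max_U|f_n|.
\]
By Step 1, the right side is exponentially small. Since $t_n\ge1$, the lemma follows.
\end{proof}

\subsection{A difference equation for the coefficients}

Let $S$ denote the shift $x_n\mapsto x_{n+1}$. We define
\[
Q(w,\zeta):=\frac{\Psi(w\zeta)-\Psi(w)}{\zeta-1}
=w-\sum_{j=1}^db_jw^{-j}(\zeta^{-1}+\cdots+\zeta^{-j})
\]
and $Q^\#(w,\zeta):=\overline{Q(1/\overline w,\overline\zeta)}$. For $w\in\T$, the coefficients of $Q^\#$ as a polynomial in $1/\zeta$ are the conjugates of those of $Q$. By \eqref{eq:factor},
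\begin{equation}\label{eq:Qfactor}
Q(w,\zeta)=w\prod_{i=1}^d\Big(1-\frac{v_i(w)}{w\zeta}\Big).
\end{equation}

Let $V$ be the real vector space of Laurent polynomials $\tau w+\sum_{j=0}^\nu a_jw^{-j}$ with $\tau$ real and $a_j$ complex. Let $V'$ be the space of real trigonometric polynomials of degree at most $\nu+1$. Both have dimension $2\nu+3$, and we fix a norm on each. For sequences $y_n\in V$, the formula
\begin{equation}\label{eq:A}
A(S)y_n:=2\re\big[Q^\#(w,S)\,y_n(w)\big]\qquad(w\in\T)
\end{equation}
defines a square matrix function $A(\zeta)=\sum_{i=0}^dA_i\zeta^{-i}$, with $A_i:V\to V'$. The proof of Lemma \ref{lem:symbol} is a computation, which we give in the Appendix.

\begin{lemma}\label{lem:symbol}
Assume {\rm(H)} with $r=1$. Then $A(\zeta)$ is invertible for $\zeta\in\T\setminus\{1\}$, and $A(\zeta)^{-1}$ has at most a simple pole at $\zeta=1$.
\end{lemma}

\begin{proposition}\label{prop:cusp}
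Hypothesis {\rm(H)} cannot hold with $r=1$.
\end{proposition}
\begin{proof}
Let $I$ and $q_0$ be as in Lemma \ref{lem:flat}, and let $Y=\overline I\cup\{|w|=2\}$. On $Y$ we have $\rho(w)/|w|\le q_1$ for some $q_1<1$. Also, $|G_n|\to1$ uniformly on $Y$, by Lemma \ref{lem:flat} and \eqref{eq:c}. By Lemma \ref{lem:symbol}, the rational matrix $B(\zeta)=(\zeta-1)A(\zeta)^{-1}$ has no pole on $\T$. So $B(\zeta)=\sum_{l\in\mathbb Z}B_l\zeta^l$ on $\T$, with $\|B_l\|=O(q_2^{|l|})$ for some $q_2<1$. Fix $q<1$ with $q^2>\max(q_0,q_1,q_2)$, and put
\[
\sigma_n:=q^n+\max_{0\le m\le n}q^{n-m}\delta_m .
\]
Then $\sigma_n\to0$ and $\sigma_{n-1}\le\sigma_n/q$.

\medskip\noindent Step 1: expansion of the recurrence. We rewrite \eqref{eq:recG} as
\begin{equation}\label{eq:diff}
Q(w,S)(G_{n+1}-G_n)=-\sum_{j=0}^\nu\delta_{n,j}w^{-j}G_{n-j}.
\end{equation}
By \eqref{eq:Qfactor}, the coefficient of $\zeta^{-m}$ in $1/Q(w,\zeta)$ is $O((m+1)^dq_1^m)$ on $Y$. The right side of \eqref{eq:diff} is $O(\delta_n)$ on $Y$. Solving forward in $n$ gives $G_{n+1}-G_n=O(\sigma_n)$ on $Y$.

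For large $n$, the principal logarithm $\xi_n:=\log(G_{n+1}/G_n)$ is therefore $O(\sigma_n)$ on $Y$. For $0\le j\le\nu$ we get
\[
\frac{G_{n-j}}{G_n}=1+O(\sigma_n),\qquad\frac{G_{n-j+1}-G_{n-j}}{G_n}=\xi_{n-j}+O(\sigma_n^2).
\]
Define
\[
\tau_n:=\log(t_{n+1}/t_n),\qquad y_n:=\sum_{j=0}^\nu\delta_{n,j}w^{-j}+Q(w,S)\tau_n\in V .
\]
Then $y_n\to0$, and the coefficient of $w$ in $y_n$ is $\tau_n$. Dividing \eqref{eq:diff} by $G_n$ gives
\begin{equation}\label{eq:y}
y_n(w)=Q(w,S)\big(\tau_n-\xi_n(w)\big)+O(\sigma_n^2)\qquad(w\in Y).
\end{equation}

\medskip\noindent Step 2: $y_n$ varies slowly. On $\overline I$, Lemma \ref{lem:flat} gives $\re(\tau_n-\xi_n)=O(q_0^n)=O(\sigma_n^2)$, and the operator $Q^\#(w,S)Q(w,S)$ has real coefficients. Applying $Q^\#(w,S)$ to \eqref{eq:y} and taking real parts, we find that $A(S)y_n=O(\sigma_n^2)$ on $\overline I$. The maximum modulus on $\overline I$ is a norm on $V'$, so $\|A(S)y_n\|=O(\sigma_n^2)$.

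Choose $n_0$ so that everything above is defined for $n\ge n_0$, and set $y_n=0$ for all integers $n<n_0$. This changes only the constants in our estimates. On bounded two-sided sequences $B(S)A(S)=S-1$, and hence
\begin{equation}\label{eq:slow}
\|y_{m+1}-y_m\|\le C\sum_{l\ge n_0}q_2^{|l-m|}\sigma_l^2 .
\end{equation}
By the definition of $y_n$, we have $\delta_n\le C\max_{0\le i\le d}\|y_{n-i}\|$ for $n\ge n_0+d$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_l\le C\big(q^l+\max_{m\le l}q^{l-m}\|y_m\|\big).
\end{equation}

\medskip\noindent Step 3: $y_n=O(q^n)$. Suppose that $q^{-n}\|y_n\|$ is unbounded. Then there are arbitrarily large $n$ such that
\begin{equation}\label{eq:record}
q^n\le\|y_n\|\qquad\mbox{and}\qquad\|y_l\|\le\max(1,q^{l-n})\,\|y_n\|\quad\mbox{for all }l.
\end{equation}
Indeed, take a large $n'$ at which $q^{-l}\|y_l\|$ exceeds $1$ and all its earlier values, and let $n$ maximize $\|y_l\|$ over $l\ge n'$. In what follows, $n\to\infty$ through such indices.

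By \eqref{eq:sigma} and \eqref{eq:record}, $\sigma_l\le C\max(1,q^{l-n})\|y_n\|$. For $m\ge n$ this is at most $Cq^{-|l-m|}\|y_n\|$. Since $q_2<q^2$, \eqref{eq:slow} gives
\[
\|y_{m+1}-y_m\|\le C_1\|y_n\|^2\qquad(m\ge n),
\]
with $C_1>0$ independent of $n$. Let $L=\lfloor1/(2C_1\|y_n\|)\rfloor$. Then $\|y_m-y_n\|\le\|y_n\|/2$ for $n\le m<n+L$, and so
\begin{equation}\label{eq:lower}
\Big\|\sum_{m=n}^{n+L-1}y_m\Big\|\ge\frac{L\|y_n\|}{2}\longrightarrow\frac1{4C_1}.
\end{equation}
On the circle $|w|=2$, however, $\tau_m-\xi_m=(S-1)\log(t_m/G_m)$, and $\log(t_m/G_m)\to0$ uniformly by \eqref{eq:c}. When we sum \eqref{eq:y} over $n\le m<n+L$, the main term telescopes, and the sum is $o(1)+O(L\|y_n\|^2)=o(1)$ on this circle. The maximum modulus on $|w|=2$ is a norm on $V$, so this contradicts \eqref{eq:lower}.

\medskip\noindent Step 4: the cusp. By Step 3, $\tau_n=O(q^n)$. Since $t_n\to1$, we have $\log t_n=-\sum_{m\ge n}\tau_m$, and so $\epsilon_n=O(q^n)$. By Lemma \ref{lem:roots}(a), $|F_m|\le d+1$ on $\partial\Omega$. Hence \eqref{eq:c} gives $|\phi_n-F_n|\le2(d+1)n\epsilon_n\to0$ on $\partial\Omega$. But for $c\in Z$, Lemma \ref{lem:roots}(a) and Remark \ref{rem:cusp} give $F_n(\Psi(c))=2c^n+o(1)$. Thus $\liminf t_n\ge2$, which contradicts $t_n\to1$.
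\end{proof}

\subsection{Proofs of the main theorems}

\noindent{\bf Proof of Theorem \ref{thm:conv}.} By Lemma \ref{lem:laurent}(a), $\Psi$ is a Laurent polynomial. Suppose that it has the form \eqref{eq:laurent} with $d\ge2$. If $\Omega$ is an arc, then all but two points $w\in\T$ share their image with another point of $\T$. So $r=1$ and $Z$ is infinite, contrary to Lemma \ref{lem:roots}(c). If $\Omega$ is a Jordan domain, then (H) holds, contrary to Propositions \ref{prop:smooth} and \ref{prop:cusp}. Therefore $\Psi(w)=w+b_0+b_1/w$, and $\Omega$ is one of the sets in Example \ref{ex:ellipse}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.} Example \ref{ex:ellipse} shows that (c) implies (b), and (b) clearly implies (a). Assume (a). We have $\epsilon_n\to0$, by hypothesis or by Theorem \ref{thm:MRW}. By Lemma \ref{lem:laurent}(b) the coefficients converge, and Theorem \ref{thm:conv} gives (c). \hfill$\Box$

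\section{Conclusions}

The Newton and Lagrange bases have bidiagonal wings on every region. We have shown that the Chebyshev basis of a region behaves differently. For a Jordan domain with piecewise Dini-smooth boundary, the wing of the colleague pencil has at most three nonzero diagonals if the boundary is an ellipse, and unbounded bandwidth otherwise. Within this class, the only colleague pencils of Chebyshev bases with banded wings are the Frobenius pencil and the classical colleague pencil, up to affine changes of variable and scaling. This gives a structural reason for the restriction to the classical Chebyshev polynomials in \cite{ABKMP}.

Our results do not cover sets other than Jordan domains and arcs, such as disconnected sets. For arcs, and for Jordan domains on which $t_n/(\capa\Omega)^n$ does not tend to $1$, they do not exclude recurrences whose coefficients fail to converge. For the more general wings of Remark \ref{rem:general}, the case of a rational exterior map remains open.

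\appendix
\section{Proof of Lemma \ref{lem:symbol}}

We identify the complexification of $V$ with the space of pairs $(y,\widetilde y)$, where
\[
y=\tau w+\sum_{j=0}^\nu a_jw^{-j},\qquad\widetilde y=\tau w^{-1}+\sum_{j=0}^\nu\widetilde a_jw^j,\qquad\tau,a_j,\widetilde a_j\in\C .
\]
The elements of $V$ are the pairs with $\widetilde y=\overline y$ on $\T$. By \eqref{eq:A},
\[
A(\zeta)(y,\widetilde y)=Q^\#(w,\zeta)\,y(w)+Q(w,\zeta)\,\widetilde y(w).
\]
Let $\zeta\in\T$, and let $(y,\widetilde y)$ lie in the kernel of $A(\zeta)$. Consider the rational function
\[
H(w):=\frac{y(w)}{Q(w,\zeta)}=-\frac{\widetilde y(w)}{Q^\#(w,\zeta)} .
\]
Since $Q\sim w$ at infinity and $Q^\#\sim1/w$ at zero, we have $H(\infty)=\tau$ and $H(0)=-\tau$. So if $H$ has no poles, then $H=0$ and $(y,\widetilde y)=0$.

\medskip\noindent{\bf Invertibility for $\zeta\ne1$.} The map $\Psi$ is injective on $|w|\ge1$, so $Q(\cdot,\zeta)$ and $Q(\cdot,\overline\zeta)$ have no zeros there. Hence $Q^\#(\cdot,\zeta)$ has no zeros in $0<|w|\le1$. Thus $H$ has no poles, and the square matrix $A(\zeta)$ is invertible.

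\medskip\noindent{\bf The pole at $\zeta=1$.} Suppose that $A(\zeta)^{-1}$ has a pole of order $m\ge2$ at $1$. A suitable column $z(\zeta)$ of $(\zeta-1)^mA(\zeta)^{-1}$ is then analytic at $1$ and satisfies $z(1)\ne0$ and $A(\zeta)z(\zeta)=O((\zeta-1)^2)$. Therefore
\begin{equation}\label{eq:chain}
A(1)z(1)=0,\qquad A(1)z'(1)+A'(1)z(1)=0 .
\end{equation}
Write $z(1)=(y,\widetilde y)$ and form $H$ with $\zeta=1$. Since $Q(w,1)=w\Psi'(w)$, Remark \ref{rem:cusp} shows that $H$ has at most simple poles, and that they all lie in $Z$.

Fix $c\in Z$. Let $\alpha$ be the residue of $H$ at $c$, and let $\beta=c^2\Psi''(c)\ne0$. At $(w,\zeta)=(c,1)$ both $Q$ and $Q^\#$ vanish, and
\[
\partial_wQ=\frac\beta c,\qquad\partial_\zeta Q=\frac\beta2,\qquad
\partial_wQ^\#=-\frac{\overline\beta}{c},\qquad\partial_\zeta Q^\#=\frac{\overline\beta}{2}.
\]
From $y=HQ$ and $\widetilde y=-HQ^\#$ we get $y(c)=\alpha\beta/c$ and $\widetilde y(c)=\alpha\overline\beta/c$. Now evaluate the second identity in \eqref{eq:chain} at $w=c$. Its first term vanishes there, and what remains is
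\[
0=\frac{\overline\beta}{2}\,y(c)+\frac\beta2\,\widetilde y(c)=\frac{\alpha|\beta|^2}{c}.
\]
So $\alpha=0$ for every $c\in Z$. Then $H$ has no poles and $z(1)=0$, a contradiction. \hfill$\Box$

\end{document}
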